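# Smaller Layered Systems for Weighted Least Squares, with Error Bounds Independent of the Number of Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m\times n$ weighted least-squares problems whose weights fall into $p$ layers of very different magnitudes. Bobrovnikova and Vavasis apply MINRES to a symmetric system of order $(1+p(p-1)/2)n$. Under a model of roundoff, their forward error bound is independent of the gaps between layers but exponential in $p$. We give a symmetric system of order at most $pn$ whose error bound, under the same model, does not depend on $p$. When the first and last layers have at least $n$ rows each, this order is optimal among stable reformulations that are continuous in the matrix, uniformly in the weights. A second system, of order at most $(p+1)(m+n)$, has a smaller error bound. We also prove both bounds in floating-point arithmetic, without the model, for a short recurrence used in place of MINRES. That result requires norm and condition estimates and a sufficiently small machine precision.

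## 1 Introduction

Let $A\in\mathbf R^{m\times n}$ have rank $n$, let $b\in\mathbf R^m$, and let $D$ be diagonal and positive definite. The *weighted least-squares* (WLS) problem is

$$\min_x\|D^{1/2}(b-Ax)\|. \tag{1}$$

All norms are 2-norms, and $M^+$ denotes the pseudoinverse of $M$. The solution $x^*$ is determined by

$$A^TDAx^*=A^TDb. \tag{2}$$

In interior-point methods, electrical networks and finite element problems, the entries of $D$ may span many orders of magnitude. The matrix in (2) can then be arbitrarily ill-conditioned. The solution nevertheless stays bounded, as Stewart [14] and Todd [15] showed.

**Theorem 1** *Put $L_W=(A^TWA)^{-1}A^TW$. The suprema $\chi_A=\sup\|L_W\|$ and $\bar\chi_A=\sup\|AL_W\|$ over all positive definite diagonal $W$ are finite.*

Following Vavasis [16], an algorithm working with precision $\epsilon$ is called *stable* if its output satisfies

$$\|\hat x-x^*\|\le\epsilon f(A)\|b\| \tag{3}$$

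with $f$ independent of $D$.

Suppose that $D=\operatorname{diag}(\delta_1D_1,\dots,\delta_pD_p)$, where $\delta_1\ge\dots\ge\delta_p>0$ and the diagonal entries of each $D_k$ lie in $[1,\kappa]$. The MINRES-L method of Bobrovnikova and Vavasis [2] applies MINRES [11] to a consistent symmetric system of order $(1+p(p-1)/2)n$. Their analysis assumes that MINRES, applied to a consistent symmetric system $Hw=c$, eventually reaches

$$\|c-H\hat w\|\le C\epsilon\,\|H\|\,\|H^+c\|. \tag{4}$$

From this they derive their main result [2, (39)]:

$$\|\hat x-x^*\|\le C\epsilon\,p^6\|A\|^2\kappa(\bar\chi_A+1)\chi_A^3\,(4\kappa\bar\chi_A)^{p-1}\|b\|. \tag{5}$$

They ask whether a smaller system exists, and in particular whether order $3n$ suffices for three layers.

We answer this question for every $p$. We construct a symmetric system of order at most $pn$ for which (4) implies

$$\|\hat x-x^*\|\le 280\,C\epsilon\,(2\kappa)^{7/2}\|A\|^2\chi_A^3\bar\chi_A^4\|b\|. \tag{6}$$

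We also construct a symmetric system of order at most $(p+1)(m+n)$, scaled by an estimate of a smallest singular value, for which (4) implies

$$\|\hat x-x^*\|\le 224\,C\epsilon\,\kappa^2\|A\|\chi_A^2\bar\chi_A^2\|b\|. \tag{7}$$

Bound (7) is smaller than (5) for every $p\ge2$. Bound (6) is smaller for every $p\ge4$; at $p=3$ it has an extra factor of order $\sqrt\kappa\,\bar\chi_A$. Any $D$ can be layered with $\kappa=1$, so the number of layers now enters only through the cost of an iteration.

Two lower bounds complement these results. If the first and last layers have at least $n$ rows each, order $pn$ is necessary for stable reformulations that are continuous in $A$ uniformly in the weights. The estimate behind (7) uses versions of $\chi_A,\bar\chi_A$ that respect the order of the layers. In those terms it is sharp, up to a constant, for methods that see $A$ only through inexact products.

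Section 2 normalizes the layers, and Section 3 reviews earlier work. Sections 4 and 5 present and analyze the system of order $pn$, and Section 6 gives the lower bound on the order. Section 7 treats the second system. Section 8 removes assumption (4) by changing the iteration. Section 9 applies the construction to interior-point methods.

## 2 Normalizing the Layers

Round each $\delta_k$ down to a power of two, absorb the quotient into $D_k$, and merge layers whose $\delta_k$ now agree. This does not increase $p$, and it at most doubles $\kappa$. Then put $T=\operatorname{diag}(D_1,\dots,D_p)^{1/2}$ and replace $(A,b)$ by $(TA,Tb)$. The solution is unchanged, and the weights become

$$D=\operatorname{diag}(\delta_1I,\dots,\delta_pI),\qquad \rho_k:=\delta_k/\delta_{k-1}\le\tfrac12\quad(2\le k\le p). \tag{8}$$

From now on we assume (8), and we set $\rho_{p+1}=0$.

Let $\chi$ and $\bar\chi$ be the suprema of $\|L_W\|$ and $\|AL_W\|$ over only the *ordered* weights

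$$W=\operatorname{diag}(\omega_1I,\dots,\omega_pI),\qquad \omega_1\ge\dots\ge\omega_p>0.$$

The solution operator of $TA$ with weight $W$ is $L_{WT^2}T^{-1}$ in terms of the original matrix. Hence the normalized quantities $\|A\|,\|b\|,\chi,\bar\chi$ are at most the original $\sqrt{2\kappa}\|A\|,\ \sqrt{2\kappa}\|b\|,\ \chi_A,\ \sqrt{2\kappa}\bar\chi_A$, respectively. These substitutions turn Theorems 2 and 4 below into (6) and (7).

Let $\sigma$ be the smallest singular value of $A$. Since $L_WA=I$,

$$1\le\sigma\chi\le\bar\chi\le\|A\|\chi. \tag{9}$$

Layer $k$ consists of the rows $(A_k,b_k)$ and has $m_k\ge1$ rows. Put

$$M_k=m_1+\dots+m_k,\qquad B_k=[A_1;\dots;A_k],\qquad \mathcal B=\operatorname{diag}(B_1,\dots,B_p).$$

Let $\mathcal R_k=\operatorname{range}(B_k^T)$ and $\mathcal R=\mathcal R_1\times\dots\times\mathcal R_p=\operatorname{range}(\mathcal B^T)$. We regard $\mathbf R^{M_k}$ as a subspace of $\mathbf R^m$ by appending zeros, so that $B_k^Ty=A^Ty$ for $y\in\mathbf R^{M_k}$.

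For $h=(h_1;\dots;h_p)$ with $h_k\in\mathbf R^{M_k}$, define $Eh=D^{-1}\sum_k\delta_kh_k$. Then

$$A^TDEh=\sum_k\delta_kB_k^Th_k,\qquad \|E\|\le2/\sqrt3<1.16. \tag{10}$$

For the norm bound, note that layer $j$ of $Eh$ is $\sum_{k\ge j}(\delta_k/\delta_j)(h_k)_j$. Apply the Cauchy–Schwarz inequality with $\sum_{i\ge0}4^{-i}=4/3$, and sum over $j$.

We also use Young's convolution inequality for nonnegative sequences:

$$t_k\le\sum_{i\ge k}2^{k-i}s_i\ \text{ for all }k\quad\Longrightarrow\quad\|t\|\le2\|s\|. \tag{11}$$

The same holds with the order of the indices reversed.

## 3 Previous Work

The closest work is [2], and we know of no published improvement of its order or of (5). For $p=2$ our first system is the one in [2]. Lemma 2 is a variant of Lemma 1 there, and Lemma 3 uses their idea of expressing the forward error as the solution of another WLS problem. The factor $(4\kappa\bar\chi_A)^{p-1}$ in (5) comes from bounding each auxiliary vector by the previous ones. We avoid that recursion by bounding all multipliers directly from the data.

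Stable direct methods are due to Vavasis [16] and to Hough and Vavasis [7]. Monteiro, O'Neal and Tsuchiya [10] showed that a basis preconditioner gives (2) a condition number bounded independently of $D$. That approach requires selecting a basis among the rows and solving systems with it. Howle and Vavasis [8] exploit graph structure in power networks. Gorb, Kurzanova and Kuznetsov [5] use a saddle-point form for high-contrast inclusions. The methods below apply to general $A$ and use no factorization.

As the gaps grow, (1) tends to the layered least-squares problem of Vavasis and Ye [17]. In that limit the vectors of Lemma 4 play the role of the multipliers of hierarchical least squares; see Escande, Mansard and Wieber [4] and Pfeiffer [12].

Wei [18] observed that, for a fixed ordering of stiff weights, the solution operator admits bounds that avoid $\chi_A$. He also showed [19] that stability under perturbation is governed by preservation of row ranks. Section 6 turns that discontinuity into a lower bound on the order.

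## 4 A Layered System of Order $pn$

Write $K_k=A_k^TA_k$, $G_k=B_k^TB_k$, $G_0=0$ and $\theta_k=\delta_p/\delta_k$. For three layers the system is

$$\begin{pmatrix}-(\theta_1+\rho_2^2)K_1&\rho_2K_1&K_1\\ \rho_2K_1&-K_1-\theta_2K_2&K_2\\ K_1&K_2&K_3\end{pmatrix}\begin{pmatrix}v_1\\v_2\\x\end{pmatrix}=\begin{pmatrix}A_1^Tb_1\\A_2^Tb_2\\A_3^Tb_3\end{pmatrix}.$$

The combination of its rows with coefficients $\delta_1,\delta_2,\delta_3$ is (2). The term $-K_1$ in the center lets $v_2$ serve two purposes: $A_1v_2$ acts as a multiplier in the second row, and $A_2v_2$ as a multiplier in the third. In [2] these purposes require separate unknowns.

For general $p$ the unknown is $w=(v_1;\dots;v_{p-1};x)\in\mathbf R^{pn}$. We abbreviate

$$u_k=v_k-\rho_kv_{k-1}\quad(2\le k\le p-1),\qquad u_1=u_p=0.$$

The system $Hw=c$ is

$$K_kx-\theta_kK_kv_k-G_{k-1}u_k+\rho_{k+1}G_ku_{k+1}=A_k^Tb_k\qquad(k<p), \tag{12}$$

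$$K_px+\sum_{k<p}K_kv_k=A_p^Tb_p. \tag{13}$$

A product with $H$ takes $O(p)$ products with $A$ and $A^T$; the matrices $K_k$ and $G_k$ are never formed.

The left-hand sides are half the gradient of the quadratic form

$$w^THw=\|A_px\|^2+2\sum_{k<p}(A_kx)^TA_kv_k-\tau^2, \tag{14}$$

where $\tau\ge0$ is given by

$$\tau^2=\sum_{k<p}\theta_k\|A_kv_k\|^2+\sum_{k=2}^{p-1}\|B_{k-1}u_k\|^2.$$

Thus $H$ is symmetric. Because $\delta_k\theta_k=\delta_p$ and $\delta_k\rho_{k+1}=\delta_{k+1}$, the auxiliary terms cancel in the weighted sum of the block rows:

$$\sum_{k=1}^p\delta_k(Hw)_k=A^TDAx. \tag{15}$$

**Lemma 1** *The range of $H$ is $\mathcal R$, and $\|H\|\le4\|A\|^2$. The system $Hw=c$ is consistent, and every solution has $x=x^*$.*

PROOF. By inspection, $\operatorname{range}(H)\subseteq\mathcal R$. Suppose that $w\in\mathcal R$ and $Hw=0$. Then $x=0$ by (15), and so $\tau=0$ by (14). Hence $A_kv_k=0$ for $k<p$, and $B_{k-1}v_k=\rho_kB_{k-1}v_{k-1}$ for $1<k<p$. Induction gives $B_kv_k=0$, and $v_k\in\mathcal R_k$ forces $v_k=0$. Thus $H$ maps $\mathcal R$ bijectively onto itself. Since $c\in\mathcal R$, the system is consistent, and (15) identifies $x$.

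The first two terms of (14) together have absolute value at most $\|Ax\|^2+\sum_k\|A_kv_k\|^2\le\|A\|^2\|w\|^2$. Also $\tau^2\le(\frac12+\frac94)\|A\|^2\|v\|^2$. This proves the norm bound. ∎

## 5 Convergence Analysis for $p$ Layers

To use (4), we must bound the forward error in terms of the residual, and we must bound $\|H^+c\|$. We begin with three preliminary lemmas.

**Lemma 2** *Let $B=B_k$ and $W=\operatorname{diag}(\omega_1I,\dots,\omega_kI)$, where $\omega_1\ge\dots\ge\omega_k>0$.*

*(a) For each $h\in\mathbf R^{M_k}$ there is a $z$ with $B^TWBz=B^TWh$, $\|z\|\le\chi\|h\|$ and $\|Az\|\le\bar\chi\|h\|$.*

*(b) If $h\in\operatorname{range}(WB)$, then $\|h\|\le\chi\|B^Th\|$. Moreover, $\|h\|\le\bar\chi\|y\|$ whenever $A^Ty=B^Th$.*

*In particular, $\|B_k^+\|\le\chi$ and $\|\mathcal B^+\|\le\chi$.*

PROOF. For small $t>0$ the weight $\operatorname{diag}(W,tI)$ is ordered. The WLS solutions for this weight and the data $(h;0)$ obey both bounds in (a). Any limit point as $t\to0$ satisfies the stated equation.

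For (b), write $h=WB\xi$ and take $z$ from (a). Then

$$\|h\|^2=\xi^TB^TWh=\xi^TB^TWBz=(B^Th)^Tz.$$

The last expression is at most $\chi\|B^Th\|\|h\|$. It also equals $y^TAz\le\bar\chi\|y\|\|h\|$. The final assertion is (b) with $W=I$. ∎

**Lemma 3** *If $g\in\mathcal R$ and $A^TDAy=\sum_k\delta_kg_k$, then $\|y\|\le1.16\chi^2\|g\|$.*

PROOF. Write $g=\mathcal B^Th$ with $\|h\|\le\chi\|g\|$. By (10), $y=L_DEh$. ∎

The next lemma is what removes the dependence on $p$.

**Lemma 4** *Let $e_k\in\mathbf R^{M_k}$ satisfy $\sum_{k=1}^p\delta_kA^Te_k=0$. There are vectors $\lambda_k\in\mathbf R^{M_{k-1}}$, $2\le k\le p$, such that, with $\lambda_1=\lambda_{p+1}=0$,*

$$A^Te_k=A^T(\lambda_k-\rho_{k+1}\lambda_{k+1})\quad(1\le k\le p),\qquad\|\lambda\|\le2\bar\chi\|e\|.$$

PROOF. Put $y_k=\sum_{j\ge k}(\delta_j/\delta_k)e_j$ and $y_{p+1}=0$. Then $e_k=y_k-\rho_{k+1}y_{k+1}$, and $\|y\|\le2\|e\|$ by (11). The hypothesis gives $A^Ty_1=0$ and, for $k\ge2$,

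$$A^Ty_k=-\sum_{j<k}(\delta_j/\delta_k)A^Te_j\in\mathcal R_{k-1}.$$

Let $\lambda_k=(B_{k-1}^T)^+A^Ty_k$. Then $A^T\lambda_k=A^Ty_k$ and $\lambda_k\in\operatorname{range}(B_{k-1})$. Lemma 2(b) gives $\|\lambda_k\|\le\bar\chi\|y_k\|$. ∎

We can now bound the solution for every consistent right-hand side.

**Lemma 5** *For every $h$, the vector $w=H^+\mathcal B^Th$ satisfies $\|w\|\le60\chi\bar\chi^4\|h\|$.*

PROOF. By Lemma 1, $w\in\mathcal R$ and $Hw=\mathcal B^Th$. Equations (10) and (15) give $x=L_DEh$. Hence $\|x\|\le1.16\chi\|h\|$ and $\|Ax\|\le1.16\bar\chi\|h\|$. This settles $p=1$, so assume $p\ge2$.

Put $e_k=h_k-(0;\dots;0;A_kx)\in\mathbf R^{M_k}$. Then $\|e\|\le2.16\bar\chi\|h\|$ and $\sum_k\delta_kA^Te_k=0$. The equations become

$$\theta_kK_kv_k+G_{k-1}u_k-\rho_{k+1}G_ku_{k+1}=-A^Te_k\qquad(k<p), \tag{16}$$

$$B_{p-1}^Ta=A^Te_p,\qquad\text{where } a=(A_1v_1;\dots;A_{p-1}v_{p-1}). \tag{17}$$

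We bound $\tau$, then $a$, and then $v$. Each step uses the identity

$$v_k=\frac{\delta_k}{\delta_j}v_j+\sum_{i=j+1}^k\frac{\delta_k}{\delta_i}u_i\qquad(j\le k<p), \tag{18}$$

which follows from the definition of $u_i$.

*Bound on $\tau$.* Take $\lambda$ from Lemma 4. Multiply (16) by $v_k^T$, sum over $k<p$, and collect the terms containing each $\lambda_k$:

$$\tau^2=-\sum_{k=2}^{p-1}\lambda_k^TB_{k-1}u_k+\rho_p\lambda_p^TB_{p-1}v_{p-1}.$$

For $j<p$, (18) gives

$$\rho_pA_jv_{p-1}=\theta_jA_jv_j+\sum_{j<i<p}\theta_iA_ju_i.$$

Since $\theta_j+\sum_{j<i<p}\theta_i^2\le\sum_{i<p}\theta_i<1$, the Cauchy–Schwarz inequality yields

$$\|\rho_pA_jv_{p-1}\|^2\le\theta_j\|A_jv_j\|^2+\sum_{j<i<p}\|A_ju_i\|^2.$$

Summing over $j$ shows that $\|\rho_pB_{p-1}v_{p-1}\|\le\tau$. Therefore $\tau^2\le\sqrt2\|\lambda\|\tau$, and

$$\tau\le3\bar\chi\|e\|. \tag{19}$$

*Bound on $a$.* For $2\le k<p$, Lemma 2(a) with $W=I$ provides $u_k'$ such that

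$$B_{k-1}u_k'=B_{k-1}u_k,\qquad\|Au_k'\|\le\bar\chi\|B_{k-1}u_k\|.$$

Define $v_1'=0$, $v_k'=\rho_kv_{k-1}'+u_k'$ and $a'=(A_1v_1';\dots;A_{p-1}v_{p-1}')$. The primed vectors also satisfy (18). By (11) and (19),

$$\|a'\|\le\Big(\sum_k\|Av_k'\|^2\Big)^{1/2}\le2\bar\chi\tau\le6\bar\chi^2\|e\|.$$

Subtract the two versions of (18) with $k=p-1$, and multiply by $A_j$. Since $A_ju_i=A_ju_i'$ for $i>j$, we get

$$A_j(v_j-v_j')=\delta_jA_j\xi,\qquad\xi=(v_{p-1}-v_{p-1}')/\delta_{p-1}.$$

Thus $a-a'\in\operatorname{range}(WB_{p-1})$ for $W=\operatorname{diag}(\delta_1I,\dots,\delta_{p-1}I)$. By (17), $B_{p-1}^T(a-a')=A^T(e_p-a')$. Lemma 2(b) now gives

$$\|a\|\le\|a'\|+\bar\chi(\|e\|+\|a'\|)\le13\bar\chi^3\|e\|. \tag{20}$$

*Bound on $v$.* Fix $j$, multiply (18) by $A_j$, and apply (11) in the index $k$. Squaring and summing over $j$, we obtain

$$\sum_{k<p}\|B_kv_k\|^2\le4(\|a\|^2+\tau^2)\le(27\bar\chi^3\|e\|)^2.$$

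Since $v_k\in\mathcal R_k$, we have $\|v_k\|\le\chi\|B_kv_k\|$. Hence $\|v\|\le58.4\chi\bar\chi^4\|h\|$. Adding the bound on $\|x\|$ completes the proof. ∎

These lemmas give the main result.

**Theorem 2** *Assume (8). The system (12)–(13) is symmetric, consistent and of order $pn$, and*

$$\|H\|\le4\|A\|^2,\qquad\|H^+\|\le60\chi^2\bar\chi^4,\qquad\|H^+c\|\le60\chi\bar\chi^4\|b\|.$$

*Every vector $\hat w$, with last block $\hat x$, satisfies*

$$\|\hat x-x^*\|\le1.16\chi^2\|c-H\hat w\|.$$

*In particular, (4) implies $\|\hat x-x^*\|\le280\,C\epsilon\|A\|^2\chi^3\bar\chi^4\|b\|$.*

PROOF. Every $g\in\mathcal R$ equals $\mathcal B^Th$ with $\|h\|\le\chi\|g\|$. For $g=c$ we may instead take $h_k=(0;\dots;0;b_k)$, so that $\|h\|=\|b\|$. Lemmas 1 and 5 then give the three norm bounds. The residual $g=H\hat w-c$ lies in $\mathcal R$, and (15) gives $\sum_k\delta_kg_k=A^TDA(\hat x-x^*)$. Now apply Lemma 3. ∎

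The theorem also bounds the number of iterations. If $\Gamma\ge\|H\|\|H^+\|$, then $2j$ steps of MINRES from zero, in exact arithmetic, leave a residual of at most $2\big(\frac{\Gamma-1}{\Gamma+1}\big)^j\|c\|$; see [6]. Here we may take $\Gamma=240\|A\|^2\chi^2\bar\chi^4$, whatever the gaps and the number of layers.

## 6 A Lower Bound on the Order

Fix $n$ and the layer sizes, and let $D(t)=\operatorname{diag}(tI,t^2I,\dots,t^pI)$ for $0<t\le\frac12$. A *stable reformulation* assigns to each $t$ and each $A$ of rank $n$ three matrices $H_t(A),U_t(A),X_t(A)$ of fixed dimensions, with the following properties.

* **(S1)** At each $A$, the three matrices are bounded in $t$ and are continuous in $A$ uniformly in $t$.
* **(S2)** There is a finite $f(A)$ such that, for all $t$ and $b$, the system $H_tw=U_tb$ has a solution of norm at most $f(A)\|b\|$, and every $w$ satisfies
$$\|X_tw-L_{D(t)}b\|\le f(A)\|U_tb-H_tw\|.$$

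The matrix $H_t$ need not be symmetric, square or sparse, and $f$ is arbitrary. Property (S1) holds whenever the entries are polynomials in the entries of $A$, with bounded degrees and coefficients. Property (S2) consists of the two estimates that turn (4) into (3).

Both the system of [2] and (12)–(13) are stable reformulations. The definition does not cover methods that pivot or decide ranks, or that solve a sequence of systems.

**Theorem 3** *In every stable reformulation, $H_t$ has at least*

$$N=n+\sum_{k=1}^{p-1}\min\{n,\ m-n,\ M_k,\ m-M_k\}$$

*rows and at least $N$ columns. If $m_1,m_p\ge n$, then $N=pn$. If every row is its own layer, then $N=n(m-n+1)$.*

PROOF. By (S1) and the Arzelà–Ascoli theorem, there is a sequence $t_i\to0$ along which the three maps converge pointwise to continuous maps $H,U,X$. Put $L(A)=X(A)H(A)^+U(A)$.

Fix $A$. By (S2), the matrices $Y_t=H_t^+U_t$ are bounded and satisfy $H_tY_t=U_t$ and $X_tY_t=L_{D(t)}$. Taking $b=0$ in (S2) and passing to the limit gives $\ker H\subseteq\ker X$. A limit point $Y$ of the $Y_{t_i}$ satisfies $HY=U$, and hence $XY=L(A)$. So $L(A)$ is a limit point of the $L_{D(t_i)}$.

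This has two consequences. First, $L(A)A=I$, so $\operatorname{rank}H(A)\ge n$. Second,

$$\|L(A)\|\ge\|B_k^+\|\qquad(k<p). \tag{21}$$

To see this, take $b=(B_kz;0)$. The weighted sum of squares at $z$ is $O(t^{k+1})$, so the minimizer $x_t$ satisfies $t^k\|B_k(x_t-z)\|^2=O(t^{k+1})$. Thus $L(A)b$ solves $B_kx=B_kz$. Its norm is at least that of the minimum-norm solution, which proves (21).

Let $r_k=\operatorname{rank}B_k$ and $r_0=0$. We claim that if $r_k<\min(n,M_k)$ for some $k$, then $A$ can be perturbed so that $\sum_kr_k$ grows by exactly one and $\operatorname{rank}H$ grows by at least one.

Let $j$ be the first index with $r_j-r_{j-1}<m_j$. The hypothesis implies that $j$ exists and that $r_j<n$. Let $k\ge j$ be the last index with $r_k=r_j$. Then $k<p$, $r_k-r_{k-1}<m_k$ and $r_{k+1}>r_k$. Hence some row of layer $k$ is a combination of the other rows of $B_k$, and some row of layer $k+1$ lies outside the row space of $B_k$.

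Form $A(s)$ by adding $s\ne0$ times the latter row to the former. This raises $r_k$ by one. It does not touch $B_i$ for $i<k$, and it is an elementary row operation on $B_i$ for $i>k$. So all other ranks are unchanged.

As $s\to0$, the smallest nonzero singular value of $B_k(s)$ tends to zero. By (21) and the continuity of $X$ and $U$, we get $\|H(A(s))^+\|\to\infty$. On the other hand, $H(A(s))\to H(A)$, so the largest $\operatorname{rank}H(A)$ singular values of $H(A(s))$ stay bounded away from zero. For small $s$ there must therefore be a further nonzero singular value. This proves the claim.

Start from $A=[0;I]$, for which $r_k=\max(0,n-m+M_k)$, and apply the claim until $r_k=\min(n,M_k)$ for all $k$. The number of steps is

$$\sum_{k<p}\big[\min(n,M_k)-\max(0,n-m+M_k)\big]=N-n.$$

The final matrix has $\operatorname{rank}H\ge N$. The two special values follow by evaluating the sum. ∎

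Thus order $pn$ is exactly optimal in this class when $m_1,m_p\ge n$. With $p=m$ layers and $m\ge2n$, it is optimal within a factor of two. In particular, no reformulation in this class has order $O(m+n)$ for all weights.

## 7 An Augmented System with a Smaller Error

The factor $\bar\chi^4$ in Lemma 5 can occur. Take $A=(s;1;0)$ with $0<s<1$, three layers, and $b=(1;0;0)$. Then $\chi=1/s$ and $\bar\chi\le\sqrt2/s$, while $v_1\to-s^{-5}$ as the gaps grow. To reduce the error, we use the multipliers themselves as unknowns.

**Lemma 6** *The map $E$ takes $\ker\mathcal B^T$ onto $\ker(A^TD)$. Each $r\in\ker(A^TD)$ has a preimage $z\in\ker\mathcal B^T$ with $\|z\|\le4\bar\chi\|r\|$.*

PROOF. One inclusion follows from (10). Given $r\in\ker(A^TD)$, let $e_k$ agree with $r$ on layer $k$ and vanish elsewhere. Take $\lambda$ from Lemma 4, and put

$$z_k=e_k-\lambda_k+\rho_{k+1}\lambda_{k+1}\in\mathbf R^{M_k}.$$

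Then $B_k^Tz_k=0$, and $\sum_k\delta_kz_k$ telescopes to $Dr$. Finally, $\|z\|\le\|r\|+\frac32\|\lambda\|\le4\bar\chi\|r\|$. ∎

Choose $\beta\in[\sigma,2\sigma]$, in the manner of Björck's scaling of the ordinary augmented system [1]. By (9), $1\le\beta\chi\le2\bar\chi$. Consider

$$F\begin{pmatrix}x\\z\end{pmatrix}=\begin{pmatrix}b\\0\end{pmatrix},\qquad F=\begin{pmatrix}A&\beta E\\0&\mathcal B^T\end{pmatrix}. \tag{22}$$

Its symmetric form is $\tilde Hw=\tilde c$, where

$$\tilde H=\begin{pmatrix}0&F^T\\F&0\end{pmatrix},\qquad\tilde c=\big(0;(b;0)\big).$$

The order is $n+\sum_kM_k+m+pn\le(p+1)(m+n)$. A product with $\tilde H$ again takes $O(p)$ products with $A$ and $A^T$.

**Theorem 4** *Assume (8) and $\sigma\le\beta\le2\sigma$. The system $\tilde Hw=\tilde c$ is consistent, and*

$$\|\tilde H\|\le4\|A\|,\qquad\|\tilde H^+\|\le15\chi\bar\chi^2,\qquad\|\tilde H^+\tilde c\|\le9\bar\chi^2\|b\|/\beta.$$

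*Every vector $\hat w$, with first block $\hat x$, satisfies*

$$\|\hat x-x^*\|\le1.54\,\beta\chi^2\|\tilde c-\tilde H\hat w\|.$$

*In particular, (4) for this system implies $\|\hat x-x^*\|\le56\,C\epsilon\|A\|\chi^2\bar\chi^2\|b\|$.*

PROOF. The matrices $\tilde H$ and $F$ have the same set of nonzero singular values. Also $\tilde H^+\tilde c=(F^+(b;0);0)$, and the residual of (22) is a subvector of the residual of the symmetric system. It therefore suffices to work with $F$. We have $\|F\|\le\|A\|+1.16\beta\le4\|A\|$.

For a right-hand side $(d;0)$, take $x=L_Dd$ and apply Lemma 6 to $(d-Ax)/\beta$. This gives a solution with

$$\|x\|\le2\bar\chi\|d\|/\beta,\qquad\|z\|\le8\bar\chi^2\|d\|/\beta.$$

Its norm is at most $9\bar\chi^2\|d\|/\beta$.

Every vector in the range of $F$ has the form $(d;g)$ with $g\in\mathcal R$. Put $z^0=(\mathcal B^T)^+g$ and $d'=d-\beta Ez^0$. Then $\|z^0\|\le\chi\|g\|$ and

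$$\|d'\|\le\|d\|+1.16\beta\chi\|g\|\le1.54\,\beta\chi\|(d;g)\|.$$

Adding $(0;z^0)$ to the solution for $(d';0)$ gives a solution for $(d;g)$ of norm at most $15\chi\bar\chi^2\|(d;g)\|$.

Finally, let $F(\hat x;\hat z)=(b+d;g)$. Multiplying the first block row by $A^TD$ and using (10) gives

$$A^TDA(\hat x-x^*)=A^TDd-\beta\sum_k\delta_kg_k.$$

By Lemma 3, $\|\hat x-x^*\|\le\chi\|d\|+1.16\beta\chi^2\|g\|\le1.54\,\beta\chi^2\|(d;g)\|$. ∎

The factor $\|A\|\chi^2\bar\chi^2$ is needed even for two layers. The example below reflects the known sensitivity of equality-constrained least squares; see Eldén [3].

**Theorem 5** *Let $q\ge1$, $0<s\le1/q$ and $0<\epsilon\le s/q^2$. There are two problems satisfying (8), with $p=2$ and the same $D$ and $b$, such that*

$$\|b\|=1,\qquad1\le\|A\|\le2,\qquad\frac1{3s}\le\chi\le\frac4s,\qquad\frac q3\le\bar\chi\le8q,$$

*and the following holds. Suppose an algorithm learns about $A$ only through products $Av$ and $A^Tv$, each with error at most $\epsilon\|A\|\|v\|$. For some admissible errors, its forward error on one of the two problems is at least $\epsilon q^2/(6s^2)$.*

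PROOF. For $\eta\in\{0,\epsilon\}$, take $A_1=(s,\eta,0)$ and $A_2=\operatorname{diag}(qs,s,1)$. Put $t=A_2^{-1}A_1^T=(1/q;\eta/s;0)$. For weight ratio $\omega$, the Sherman–Morrison formula gives the solution

$$x=A_2^{-1}b_2+A_2^{-1}t\,\frac{b_1-t^Tb_2}{1/\omega+\|t\|^2}.$$

Here $q^{-2}\le\|t\|^2\le2q^{-2}$ and $\|A_2^{-1}t\|\le\sqrt2/(q^2s)$. Hence $\chi\le(1+\sqrt6)/s\le4/s$. The matrix $A$ is the direct sum of the scalar $1$ and a block of norm at most $2qs$. Therefore $1\le\|A\|\le2$ and $\bar\chi\le8q$.

Now take $\omega=2q^2$ and $b=(1;0;0;0)$. Then $x_1\ge1/(3s)$, which gives the lower bounds on $\chi$ and $\bar\chi$. Also $x_2=0$ when $\eta=0$, whereas $x_2\ge\epsilon q^2/(3s^2)$ when $\eta=\epsilon$. Exact products with the first matrix are admissible answers for both problems. Given those answers, the output misses one of the two solutions by at least half their distance. ∎

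This sharpness concerns the ordered constants $\chi,\bar\chi$. We do not claim it for the larger constants $\chi_A,\bar\chi_A$.

## 8 Roundoff Analysis

We do not prove (4) for MINRES. Instead we prove an adequate substitute for a simpler iteration, a form of Polyak's heavy-ball method [13], followed by one step of refinement. Using refinement to obtain a small residual is classical; see Jankowski and Woźniakowski [9]. We give the proof because our systems may be singular, and roundoff can make them inconsistent.

In this section $Hw=c$ is any consistent symmetric system. Let

$$\nu\ge\|H\|,\qquad\Gamma\ge\max(2,\nu\|H^+\|),\qquad\Omega\ge\|H^+c\|.$$

The algorithm is given $\nu$ and $\Gamma$, which we take to be powers of two. We assume the following about the arithmetic:

* a product $Hz$ has error at most $\epsilon\nu\|z\|$;
* the stored $c$ has error at most $\epsilon\nu\Omega$;
* vector sums and scalar multiples have relative error at most $\epsilon$.

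Scale the system so that $\nu=1$, and put $\gamma=1/\Gamma$. A *pass* with right-hand side $g$ starts from $z=q=0$, performs the updates

$$q\leftarrow q-\gamma q+g-Hz,\qquad z\leftarrow z+Hq \tag{23}$$

in this order $J=\lceil2\Gamma\ln(1/\epsilon)\rceil$ times, and returns $z$. The algorithm computes $w_1$ by a pass with $g=c$, computes $w_2$ by a pass with $g=c-Hw_1$, and returns $\hat w=w_1+w_2$. All constants hidden in $O(\cdot)$ below are absolute.

**Lemma 7** *There is an absolute constant $c_0>0$ such that, if $\epsilon\Gamma^2\le c_0$, then $\|\hat w\|=O(\Omega)$ and $\|c-H\hat w\|=O(\epsilon\nu\Omega)$.*

PROOF. Let $P$ be the orthogonal projector onto $\operatorname{range}(H)$. Consider one pass, and put

$$g_0=g-Pg,\qquad S=\|H^+g\|+\Gamma\|g_0\|\ge\|g\|.$$

The pair $(z,q)=(H^+g,\Gamma g_0)$ is a fixed point of (23). Along an eigenvector of $H$ with eigenvalue $\mu$, the deviation $y=(s;t)$ from this point evolves in exact arithmetic by the linear map $R$ given by

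$$t^+=(1-\gamma)t-\mu s,\qquad s^+=s+\mu t^+.$$

We have $\det R=1-\gamma$. If $\mu=0$, then $\|R\|=1$. Otherwise $\gamma\le|\mu|\le1$, and we set

$$Q(y)=\mu^{-1}\det[Ry,\,y]=s^2+(1-\gamma)t^2+(\gamma/\mu-\mu)st.$$

The determinant formula shows that $Q(Ry)=(1-\gamma)Q(y)$. Since $|\gamma/\mu-\mu|\le1-\gamma$ and $\gamma\le\frac12$, we have $\frac14\|y\|^2\le Q(y)\le\frac32\|y\|^2$. Hence $\|R^j\|\le3e^{-j/(2\Gamma)}$ for $\mu\ne0$.

The initial deviation is at most $S$. While the deviation is at most $4S$, each step commits an error $O(\epsilon S)$. The deviation after any of the $J$ steps is then at most $3S+O(J\epsilon S)$. Since $J\epsilon=O(\sqrt{c_0})$, induction shows that it stays below $4S$ when $c_0$ is small. On the range of $H$ the errors are damped geometrically. The output therefore satisfies

$$\|z\|\le5S,\qquad\|Pz-H^+g\|=O(\epsilon\Gamma S). \tag{24}$$

In the first pass $S=O(\Omega)$. So $\|w_1\|=O(\Omega)$ and $\|Pw_1-H^+c\|=O(\epsilon\Gamma\Omega)$.

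In the second pass $g=c-Hw_1+\xi$ with $\|\xi\|=O(\epsilon\Omega)$, so $S=O(\epsilon\Gamma\Omega)$. By (24), $\|w_2\|=O(\Omega)$ and

$$\|Pg-Hw_2\|=O(\epsilon^2\Gamma^2\Omega)=O(\epsilon\Omega).$$

Now $c-H(w_1+w_2)=Pg-Hw_2-P\xi$, and the final addition contributes another $O(\epsilon\Omega)$. ∎

**Theorem 6** *Assume (8), and use standard floating-point arithmetic with unit roundoff $\mathsf u$, without overflow or underflow. Let $\epsilon=c_1mn\mathsf u$, where $c_1$ is a suitable absolute constant, and suppose that $\epsilon\Gamma^2\le c_0$.*

*(a) For the system of Theorem 2, suppose that $4\|A\|^2\le\nu\le8\|A\|^2$ and $\Gamma\ge480\|A\|^2\chi^2\bar\chi^4$. Then*

$$\|\hat x-x^*\|=O(\epsilon\|A\|^2\chi^3\bar\chi^4\|b\|).$$

*(b) For the system of Theorem 4, suppose that $4\|A\|\le\nu\le8\|A\|$ and $\Gamma\ge120\|A\|\chi\bar\chi^2$. Then*

$$\|\hat x-x^*\|=O(\epsilon\|A\|\chi^2\bar\chi^2\|b\|).$$

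*In both cases the algorithm uses $O(\Gamma\log(1/\epsilon))$ products with the system matrix and stores a fixed number of vectors of the system's order.*

PROOF. Take $\Omega$ to be the bound on the solution norm in the relevant theorem. When (12)–(13) or a product with $\tilde H$ is evaluated, each term acquires a relative error $O(m\mathsf u)$. This includes any rounding in the scaling $T$ of Section 2.

The proofs of the bounds on $\|H\|$ and $\|\tilde H\|$ remain valid when all signs are made positive and $A$ is replaced by $|A|$. Since $\||A|\|^2\le n\|A\|^2$, a product with $z$ has error at most $\epsilon\nu\|z\|$.

The errors in the two right-hand sides are at most $\epsilon\|A\|\|b\|$ and $\epsilon\|b\|$, respectively. Each is at most $\epsilon\nu\Omega$. Lemma 7 therefore applies, and Theorems 2 and 4 convert its residual bound into the stated error bounds. ∎

## 9 An Application to Interior-Point Methods

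In an interior-point method, the slack step is $\Delta s=-Ax^*$ for a WLS solution $x^*$. Each component $\Delta s_i$ is needed accurately relative to the current slack $s_i$. Computing it iteratively to this accuracy was left open in [2, §9].

Suppose that all complementarity products are within a factor of two of a number $\mu$. Then the original data in [2, (40)] satisfy

$$D_{ii}^{-1/2}=O(s_i/\sqrt\mu),\qquad\|D^{1/2}b\|=O(\sqrt{m\mu}).$$

Put $d=D^{1/2}b$. We have $\Delta s=-D^{-1/2}(d-r)$, where $r$ is the orthogonal projection of $d$ onto $\ker(A^TD^{1/2})$. It thus suffices to compute $r$ accurately relative to $\|d\|$.

Write $D^{1/2}=D'T$, where the entries of $D'$ are powers of two and those of $T$ lie in $[1,2)$. Rename $(TA,D')$ as $(A,D)$, sort the rows so that (8) holds, and scale so that $\frac12<\|A\|\le1$. Then $r$ is the projection of $d$ onto $\ker(A^TD)$. The new $\chi$ is at most the original $4\|A\|\chi_A$. Lemma 6 suggests the system

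$$\begin{pmatrix}E^TE&\mathcal B\\\mathcal B^T&0\end{pmatrix}\begin{pmatrix}z\\y\end{pmatrix}=\begin{pmatrix}E^Td\\0\end{pmatrix}. \tag{25}$$

**Theorem 7** *Assume (8) and $\|A\|\le1$. The matrix in (25) has norm at most $3$, and its pseudoinverse has norm $O(\chi^2)$. The system has a solution of norm at most $5\chi\|d\|$. If $(\hat z;\hat y)$ has residual $g$, then $\|E\hat z-r\|\le5\chi\|g\|$.*

PROOF. The norm bound follows from (10), and (9) gives $1\le\bar\chi\le\chi$. Take $z$ from Lemma 6 with $Ez=r$. The vector $E^T(d-r)$ is orthogonal to $\ker\mathcal B^T$, so it equals $\mathcal By$ with $\|y\|\le1.16\chi\|d\|$. This is the required solution.

Now let an arbitrary $(z;y)$ have image $g=(g_1;g_2)$ under the matrix. Put $z''=(\mathcal B^T)^+g_2$, so that $z-z''\in\ker\mathcal B^T$. By Lemma 6 there is a $z'\in\ker\mathcal B^T$ with $Ez'=E(z-z'')$ and $\|z'\|\le4\chi\|Ez'\|$. The first block row gives

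$$z'^Tg_1=\|Ez'\|^2+(Ez')^TEz''.$$

Hence $\|Ez'\|\le4\chi\|g_1\|+1.16\chi\|g_2\|$, and so $\|Ez\|\le5\chi\|g\|$. Applying this to the difference between $(\hat z;\hat y)$ and the solution above proves the error bound.

Finally, $\big(z'+z'';\ \mathcal B^+(g_1-E^TEz)\big)$ also has image $g$, and its norm is $O(\chi^2\|g\|)$. This bounds the pseudoinverse. ∎

Apply the algorithm of Section 8 to (25) with $\nu=4$. Under the hypotheses of Lemma 7, we obtain, in terms of the original matrix,

$$|\widehat{\Delta s}_i-\Delta s_i|=O\big(\epsilon\sqrt m\,\|A\|^2\chi_A^2\big)\,s_i\qquad\text{for every }i.$$

## 10 Conclusions

Neither the quadratic growth of the layered system nor the exponential growth of its error bound is inherent in weighted least squares. Order $pn$ suffices, with an error bound free of $p$. The results here are theoretical, and we have not tested the systems numerically. Several questions remain.

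1. Does (4) hold for MINRES itself on these systems? That would remove the need to supply $\Gamma$ in Theorem 6.
2. Can a symmetric system of order $pn$ attain the accuracy of Theorem 4?
3. Is the bound $N$ of Theorem 3 attained by a symmetric system when the first or last layer has fewer than $n$ rows?
4. Which preconditioners preserve the residual estimates of Theorems 2 and 4?
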